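# Partitioned Vertex Cover and Dominating Set Games: Sharp Complexity Thresholds for the Core

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partitioned vertex cover game the edges of a graph are distributed among agents, and a coalition pays the vertex cover number of its part. Partitioned dominating set games distribute vertices instead. Chen, Hatschka, and Simola proved that core existence is $\Theta_2^P$-complete for both games, with four agents or with at most nine items per agent. We show that three agents, or at most two items per agent, suffice, even on planar graphs of maximum degree three. None of these numbers can be lowered unless NP = coNP. More generally, we classify core verification and core existence in both games under every pair of bounds on degree and agent size. We also show that finding a core allocation needs more than logarithmically many NP queries unless NP = RP. Logarithmically many queries do suffice if the last one returns a witness.

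## 1 Introduction

*Partitioned combinatorial optimization games* (PCOGs) [6] are cooperative games in which each agent owns some *items* of a graph, either edges or vertices. The cost of a coalition is the optimum of a fixed problem on the subgraph that it owns. A division of the total cost is *core-stable* if no coalition pays more than its own cost. The two basic questions are whether a given allocation is core-stable (Core Stability Verification, CV) and whether some allocation is (Core Stability Existence, CE).

Chen, Hatschka, and Simola [6] studied these questions for minimum vertex cover (MinVC) and minimum dominating set (MinDS). Write $\hat n$ for the number of agents and $c_{\max}$ for the largest number of items of an agent. Their main result is that CE is $\Theta_2^P$-complete for both games, even if $\hat n=4$ or $c_{\max}=9$. They also proved CV to be DP-complete, with $c_{\max}=7$ for MinVC and $c_{\max}=4$ for MinDS. For $c_{\max}=1$, all four problems lie in NP. This leaves open where the jump in complexity occurs. They further asked whether a core-stable allocation can be *found* with logarithmically many NP queries.

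**Main Contributions.** Let $\Delta$ be the maximum degree of the graph. The following results hold for both MinVC and MinDS.

- **Classification.** We determine the complexity of CV and CE under every pair of bounds on $\Delta$ and $c_{\max}$ (Theorems 3 and 4, Table 1). In particular, CV is DP-complete and CE is $\Theta_2^P$-complete on planar graphs with $\Delta\le3$ and $c_{\max}\le2$.
- **Number of agents.** CE is $\Theta_2^P$-complete for $\hat n=3$ on planar graphs with $\Delta\le 3$. For $\hat n\le2$ the core is never empty (Theorem 2).
- **Splitting agents.** Our main tool turns any vertex cover game into one with $c_{\max}\le 2$ whose core maps affinely onto the original core. It also applies to dominating set games that satisfy a monotonicity condition (Theorem 1).
- **Search.** The functions that reduce to finding a core-stable allocation are exactly those computable with one round of parallel NP queries (Theorem 5). Hence the question of [6] has a negative answer unless NP = RP.

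| Game | Degree bound | $b=1$ | $b=2$ | $b\ge3$ |
|---|---|---|---|---|
| both | $d=1$ | P | P | P |
| MinVC | $d=2$ | P | P | coNP |
| MinVC | $d\ge3$ | P | DP / $\Theta_2^P$ | DP / $\Theta_2^P$ |
| MinDS | $d=2$ | P | coNP | coNP |
| MinDS | $d\ge3$ | NP | DP / $\Theta_2^P$ | DP / $\Theta_2^P$ |

*Table 1. Complexity of CV / CE on instances with $\Delta\le d$ and $c_{\max}\le b$. A single entry applies to both problems. Every entry other than P is a completeness result that also holds on planar graphs.*

**Related Work.** Games with one item per agent were analyzed by Deng, Ibaraki, and Nagamochi [7] for MinVC and by van Velzen [19] for MinDS. For the latter, CE was shown to be NP-complete in [6].

Partitioned matching games have a known dichotomy. Both problems are polynomial for $c_{\max}\le2$ and coNP-hard for $c_{\max}\le3$ [1]. The algorithmic side rests on [3], with a correction by Sanità and Verberk [15].

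The P and NP entries of Table 1 are known or are short consequences of known results, and the DP and $\Theta_2^P$ upper bounds come from [6]. The main new content of the table is the coNP-, DP-, and $\Theta_2^P$-hardness.

**Paper Outline.** Section 2 collects definitions and tools. Section 3 shows how to split agents, and Section 4 builds the hard instances to be split. Sections 5 and 6 classify the two games, and Section 7 treats the search problem. Proofs of statements marked (⋆) are in the appendix.

## 2 Preliminaries

Let $[t]=\{1,\dots,t\}$ and $\alpha(S)=\sum_{i\in S}\alpha_i$. Graphs are simple. We write $\tau(G)$ for the vertex cover number and $\gamma(G)$ for the domination number.

### 2.1 The Two Games and Core Stability

A game $\Gamma$ consists of a graph $G$, a set $N$ of agents, and a partition $(X_i)_{i\in N}$ of the items of $G$.

- In a *vertex cover game* the items are the edges, and $\mathrm{opt}=\tau$.
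- In a *dominating set game* the items are the vertices, and $\mathrm{opt}=\gamma$.

For a set $Y$ of items, let $\mathrm{cost}(Y)=\mathrm{opt}(G[Y])$. A coalition $S\subseteq N$ owns $X_S=\bigcup_{i\in S}X_i$ and has cost $c(S)=\mathrm{cost}(X_S)$. An *allocation* $\alpha\in\mathbb R_{\ge0}^N$ is *core-stable* if $\alpha(N)=c(N)$ and $\alpha(S)\le c(S)$ for all $S\subseteq N$. These allocations form the *core*. Allocations in inputs and outputs are rational.

The *sum* of games of the same kind is played on the disjoint union of their graphs, and every item keeps its owner. An agent may occur in several summands. Costs add over the summands.

### 2.2 Complexity Classes

DP consists of the intersections of an NP language with a coNP language. The class $\Theta_2^P$ consists of the languages decidable in polynomial time with logarithmically many NP queries or, equivalently, with one round of parallel NP queries [4, 12]. The corresponding classes of functions are $\mathrm{FP}^{\mathrm{NP}[\log]}\subseteq \mathrm{FP}^{\mathrm{NP}}_{\parallel}$. We use three known facts.

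- For both games, CV is in DP and CE is in $\Theta_2^P$ [6, Sections 3 and 4].
- Deciding whether $\tau(G)=k$ is DP-hard. This is CV with one agent [6, Section 3].
- Deciding whether a given vertex lies in some minimum vertex cover is $\Theta_2^P$-hard [11].

### 2.3 Ellipsoid Method

A *separation oracle* for a polyhedron $P$ either confirms that a query point lies in $P$ or returns a valid inequality that the point violates.

**Fact 1** ([10, Theorem 6.4.1]). *There is an oracle-polynomial-time algorithm for the following task. Given $n$, $\varphi$, and a separation oracle for a polyhedron $P\subseteq\mathbb R^n$ defined by inequalities of encoding length at most $\varphi$, return a point of $P$ or report that $P=\emptyset$.*

### 2.4 Structural Observations

In both games $c$ is subadditive, since solutions of two coalitions can be united. Moreover, adding one item raises the cost by at most one. So for all item sets $Y,Y'$,
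$$\mathrm{cost}(Y\cup Y')\le \mathrm{cost}(Y)+|Y'\setminus Y|. \tag{1}$$

Call a game *tame* if $\mathrm{cost}(Y)\ge c(S)$ for every coalition $S$ and every item set $Y\supseteq X_S$. In a tame game $c$ is monotone.

**Lemma 1.** *Every vertex cover game is tame. A dominating set game is tame if the edges joining vertices of different owners form a matching.*

*Proof.* The first statement is clear. For the second, let $D$ dominate $G[Y]$, where $Y\supseteq X_S$. Each vertex of $D\setminus X_S$ has at most one neighbor in $X_S$. Replace it by that neighbor, or delete it if there is none. The resulting set dominates $G[X_S]$. ∎

The matching condition of Lemma 1 is preserved under sums.

The next lemma is a special case of Shapley's balancedness criterion [17]. For $N=[3]$ define
$$\sigma(\Gamma)=c(\{1,2\})+c(\{1,3\})+c(\{2,3\})-2c(N).$$
This quantity is additive under sums.

**Lemma 2.** *A tame game with three agents has a non-empty core if and only if $\sigma(\Gamma)\ge0$.*

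*Proof.* Put $\ell_i=c(N)-c(N\setminus\{i\})$. Monotonicity and subadditivity give $0\le \ell_i\le c(\{i\})$. The core is described by $\alpha(N)=c(N)$ and $\ell_i\le\alpha_i\le c(\{i\})$. Since $\sum_i c(\{i\})\ge c(N)$, this system is solvable exactly when $\sum_i\ell_i\le c(N)$, that is, when $\sigma(\Gamma)\ge0$. ∎

We also need two standard graph transformations.

**Lemma 3 (⋆).** *Let $\mathrm{opt}\in\{\tau,\gamma\}$. From a graph $G$ one can compute in polynomial time an integer $s\ge 0$ and a non-empty planar graph $H$, with maximum degree at most three and no isolated vertex, such that $\mathrm{opt}(H)=\tau(G)+s$.*

**Lemma 4 (⋆).** *Let $H^*$ arise from $H$ by replacing every edge $uv$ by a path $u\,p_1\cdots p_6\,v$. Then $\mathrm{opt}(H^*)=\mathrm{opt}(H)+\rho|E(H)|$, where $\rho=3$ for $\tau$ and $\rho=2$ for $\gamma$.*

## 3 Splitting Agents

We replace each agent by a group of small agents. A flow network ties the group together, so that the group behaves like the original agent.

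**Theorem 1.** *Let $\Gamma$ be a tame game in which every agent owns an item. In polynomial time one can construct a game $\Gamma'$ of the same kind and affine maps $\lambda,\pi$, with $\pi\circ\lambda$ the identity, such that*

1. *$\lambda$ maps allocations to allocations, and maps the core of $\Gamma$ into the core of $\Gamma'$;*
2. *$\pi$ maps the core of $\Gamma'$ into the core of $\Gamma$.*

*The graph of $\Gamma'$ is that of $\Gamma$ together with new connected components. The following variants are available.*

- *(a) MinVC: $c_{\max}\le2$, and the new components are stars with at most three edges.*
- *(b) MinVC: $c_{\max}\le3$, and the new components are paths with two edges.*
- *(c) MinDS: $c_{\max}\le2$, and the new components are edges and triangles.*

In particular, the two cores are empty or non-empty together, and $\alpha$ is core-stable if and only if $\lambda(\alpha)$ is. The theorem therefore gives a reduction for both CV and CE.

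*Proof.* **Junctions.** A *junction* with $p\in\{2,3\}$ ports is a small graph with $p$ distinguished items, its *ports*.

- In variant (a) it is a star with $p$ edges, all of them ports.
- In variant (b) it consists of $p$ disjoint two-edge paths. One edge of each path is a port. The other $p$ edges belong to a new agent, the *keeper*, whose *charge* is $p-1$.
- In variant (c) it is a clique on $p$ vertices, all of them ports.

The *net cost* of a junction for a coalition is the cost of the coalition's items in it, minus the keeper's charge if the coalition contains the keeper. In every variant:

> (J) The net cost is non-negative. It is at least 1 if the coalition owns a port, and exactly 1 if it owns all items of the junction.

This is clear in (a) and (c). In (b), the net cost is $p-(p-1)=1$ if the keeper is present. Otherwise it is the number of owned ports.

**Networks.** Fix $i\in N$ and write $X_i=\{x_1,\dots,x_m\}$. Create a digraph on $2m^2$ nodes $r_{j,l}$ and $s_{j,l}$, for $j,l\in[m]$, with the following arcs and weights $\omega$:

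- $r_{j,l}\to r_{j,l+1}$ for $l<m$, of weight $1-1/m$;
- $r_{j,l}\to s_{j,l}$, of weight $1/m$ if $l<m$ and of weight $1$ if $l=m$;
- $s_{j,l}\to s_{j+1,l}$ for $j<m$, of weight $1$.

Call $r_{j,1}$ *source $j$* and $s_{m,l}$ *sink $l$*. The *route* from source $j$ to sink $l$ is the path $r_{j,1},\dots,r_{j,l},s_{j,l},\dots,s_{m,l}$. Arcs of the three kinds lie on $m-l$, $1$, and $j$ routes, respectively. Hence:

> (N1) No arc leaves a sink. The arcs leaving any other node have total weight 1.
>
> (N2) Every arc $a$ lies on at most $m\,\omega(a)$ routes.

**Agents.** For every node, add a junction to the graph, disjoint from everything else. It has one port per incident arc, and one more if the node is a source or a sink. This gives two or three ports. Replace agent $i$ by the group $N_i$ consisting of:

- for each $j$, an *item agent* who owns $x_j$ and the extra port of source $j$;
- for each arc, an *arc agent* who owns the ports at its two ends;
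- for each sink, a *sink agent* who owns its extra port;
- in variant (b), the keepers of these junctions.

Doing this for all $i\in N$ defines $\Gamma'$, with cost function $c'$. The bounds on $c_{\max}$ and on the new components hold by construction.

Let $\kappa_i$ be the total cost of all junctions of group $N_i$. Then for all $S\subseteq N$,
$$c'\Big(\bigcup_{i\in S}N_i\Big)=c(S)+\sum_{i\in S}\kappa_i. \tag{2}$$

**The map $\pi$.** Put $\pi(\beta)_i=\beta(N_i)-\kappa_i$. Let $\beta$ be core-stable and $\alpha=\pi(\beta)$. By (2), $\alpha(S)\le c(S)$ for all $S$, with equality for $S=N$. Monotonicity gives $\alpha_i\ge c(N)-c(N\setminus\{i\})\ge0$. This proves statement 2.

**The map $\lambda$.** In group $N_i$, with $m=|X_i|$, the vector $\beta=\lambda(\alpha)$ assigns

- $1$ to every item agent,
- $\omega(a)$ to the agent of arc $a$,
- $\alpha_i/m$ to every sink agent, and
- its charge to every keeper.

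It is non-negative if $\alpha$ is. By (N1), the agents other than keepers pay $m+(2m^2-m)+\alpha_i$ in total. By (J), the keepers pay $\kappa_i-2m^2$. Thus $\beta(N_i)=\kappa_i+\alpha_i$, which means $\pi(\lambda(\alpha))=\alpha$.

Now let $\alpha$ be core-stable. By (2), $\beta$ distributes exactly the cost of the grand coalition. Take any coalition $T$ of $\Gamma'$, and let $Y$ be the set of original items that it owns. Let $e_i$ be $\beta(T\cap N_i)$ minus the cost of the items of $T$ in the junctions of group $N_i$. Then
$$\beta(T)-c'(T)=\sum_{i\in N}e_i-\mathrm{cost}(Y).$$

**Claim 1.1.** $e_i\le\max\{0,\ \alpha_i-|X_i\setminus Y|\}$.

*Proof of the claim.* In the network of $i$, let $Z$ be the set of nodes at which $T$ owns a port. Put $J=\{j: x_j\in Y\}$ and $L=\{l:\text{sink } l\text{ is in }Z\}$. Let $W_{\rm in}$ be the weight of the arcs with both ends in $Z$, and $W_{\rm out}$ the weight of the arcs leaving $Z$.

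Arc agents and sink agents in $T$ own ports only at nodes of $Z$. All payments are non-negative, so (J) gives
$$e_i\le |J|+W_{\rm in}+\frac{\alpha_i|L|}{m}-|Z|.$$
By (N1), $W_{\rm in}+W_{\rm out}=|Z|-|L|$.

Every source $j\in J$ lies in $Z$. So each of the $|J|(m-|L|)$ routes from a source in $J$ to a sink outside $L$ uses an arc leaving $Z$. By (N2), $W_{\rm out}\ge|J|(m-|L|)/m$. Therefore
$$e_i\le |J|-\frac{|J|(m-|L|)}{m}-|L|+\frac{\alpha_i|L|}{m}=\frac{|L|}{m}\big(\alpha_i-(m-|J|)\big).$$
The claim follows since $0\le|L|\le m$ and $m-|J|=|X_i\setminus Y|$. ⋄

Let $S=\{i\in N:\alpha_i>|X_i\setminus Y|\}$. Using the claim, (1), tameness, and the stability of $\alpha$, in this order, we obtain
$$\begin{aligned}\beta(T)-c'(T)&\le\alpha(S)-|X_S\setminus Y|-\mathrm{cost}(Y)\\&\le\alpha(S)-\mathrm{cost}(Y\cup X_S)\le\alpha(S)-c(S)\le0.\end{aligned}$$
Thus $\beta$ is core-stable, which proves statement 1. ∎

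## 4 Two Families of Hard Instances

Both families use the following small games on distinct agents $i,j,k$.

- The *pair piece* on $i,j$ has two items, one for each agent. Its graph is a two-edge path for MinVC and a single edge for MinDS. A coalition pays 1 if it meets $\{i,j\}$, and 0 otherwise.
- The *triple piece* on $i,j,k$ for MinVC is a triangle with one edge per agent, the usual example of an empty core [6, 7]. A coalition $S$ pays $\lceil |S\cap\{i,j,k\}|/2\rceil$.
- The *triple piece* for MinDS is a 10-cycle, divided into paths on 2, 4, and 4 vertices owned by $i$, $j$, and $k$. A path or cycle on $t$ vertices has domination number $\lceil t/3\rceil$. Hence $S$ pays $\lceil |S\cap\{i,j,k\}|/2\rceil+|S\cap\{j,k\}|$.

All pieces have maximum degree at most two, and the MinDS pieces satisfy the matching condition of Lemma 1. As games on $[3]$, a pair piece has $\sigma=1$ and a triple piece has $\sigma=-1$.

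### 4.1 Games with Small Components

**Proposition 1.** *For either game, one can compute from a non-empty graph $F$, in polynomial time, a sum $\Gamma$ of pair and triple pieces and an allocation $\alpha$ with the following properties. If $F$ is 3-colorable, then the core of $\Gamma$ is empty. Otherwise $\alpha$ is core-stable.*

*Proof.* Let $N=(V(F)\cup E(F))\times\mathbb Z_3$. Define a family of triples of agents:

- $\{v\}\times\mathbb Z_3$ for each vertex $v$;
- $\{(u,z),(v,z),(e,z)\}$ for each edge $e=uv$ and each $z\in\mathbb Z_3$.

Let $m$ be the number of triples, and let $\delta_i\ge1$ be the number of triples containing agent $i$. The game $\Gamma$ is the sum of

- $3m$ triple pieces on every triple,
- one *extra* triple piece on one arbitrary triple, and
- $\delta_i\delta_j$ pair pieces on every unordered pair $\{i,j\}$ of agents.

To define $\alpha$, charge $1/2$ to each agent of each pair piece and $2/3$ to each agent of each triple piece. For MinDS, each triple piece charges an additional 1 to its two owners of four vertices. This cancels the additive term in its cost.

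For $R\subseteq N$ put $\mathrm{ex}(R)=\alpha(N\setminus R)-c(N\setminus R)$. A pair piece contributes $-1/2$ to $\mathrm{ex}(R)$ if exactly one of its agents is in $R$, and 0 otherwise. A triple piece with $0,1,2,3$ agents in $R$ contributes $0,\frac13,-\frac13,0$, respectively. In particular, $\mathrm{ex}(\emptyset)=\mathrm{ex}(N)=0$.

Let $t_h$ be the number of triples with exactly $h$ agents in $R$, and let $D=\sum_{i\in R}\delta_i$. Then
$$D=t_1+2t_2+3t_3,\qquad 3m-D=3t_0+2t_1+t_2.$$
The pieces other than the extra one contribute in total
$$g(R)=m(t_1-t_2)-\tfrac12D(3m-D).$$

*Suppose that $F$ has a proper coloring $\chi:V(F)\to\mathbb Z_3$.* Extend $\chi$ by giving each edge the color missing from its ends. The sets $R_z=\{(x,\chi(x)+z):x\in V(F)\cup E(F)\}$, for $z\in\mathbb Z_3$, partition $N$. Each of them meets every triple exactly once. So $t_1=D=m$, $g(R_z)=0$, and $\mathrm{ex}(R_z)=1/3$. Summing over $z$ gives
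$$\sum_z c(N\setminus R_z)=2c(N)-1.$$
A core-stable $\beta$ would satisfy $2c(N)=\sum_z\beta(N\setminus R_z)\le 2c(N)-1$. Hence the core is empty.

*Suppose that $F$ is not 3-colorable.* Then $t_1<m$ for every $R$. Otherwise, giving each vertex $v$ the unique $z$ with $(v,z)\in R$ would be a proper coloring. Let $\emptyset\ne R\ne N$, so that $0<D<3m$.

- If $D<m$, then $m(t_1-t_2)\le mD<\frac12D(3m-D)$.
- If $D>m$, then $m(t_1-t_2)\le\frac12m(3m-D)<\frac12D(3m-D)$.
- If $D=m$, then $g(R)=m(t_1-t_2-m)<0$.

Thus $g(R)$ is a negative multiple of $1/2$, and $\mathrm{ex}(R)\le-\frac12+\frac13<0$. So $\alpha$ is core-stable. ∎

### 4.2 Games with Three Agents

**Theorem 2.** *For both games, the core is non-empty if $\hat n\le2$. For $\hat n=3$, CE is $\Theta_2^P$-complete, even for tame games on planar graphs with $\Delta\le3$ in which every agent owns an item.*

*Proof.* For $\hat n\le2$, subadditivity provides $\alpha$ with $0\le\alpha_i\le c(\{i\})$ and $\alpha(N)=c(N)$. Such an $\alpha$ is core-stable.

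For hardness, let $v$ be a vertex of a graph $G$. It lies in a minimum vertex cover if and only if $\tau(G-v)+1\le\tau(G)$. Apply Lemma 3 to $G-v$ and to $G$, obtaining $(H_1,s_1)$ and $(H_2,s_2)$. With $q=1+s_2-s_1$, the condition becomes
$$\mathrm{opt}(H_2)-\mathrm{opt}(H_1)-q\ge0. \tag{3}$$
Let $\mu_j=|E(H_j)|$. Using the subdivided graphs of Lemma 4, we build one game in which $\sigma$ decreases with $\mathrm{opt}(H_1)$ and one in which it increases with $\mathrm{opt}(H_2)$.

*Game $A$* is played on $H_1^*$. On each path $u\,p_1\cdots p_6\,v$, agent 2 owns the edge $p_2p_3$ (MinVC) or its two ends (MinDS). Likewise, agent 3 owns the edge $p_4p_5$ or its two ends. Agent 1 owns everything else.

Every cycle of $H_1^*$ contains items of all three agents, so every pair of agents owns a forest. The sum $f$ of the three pair costs is therefore computable in polynomial time, and
$$\sigma(A)=f-2\rho\mu_1-2\,\mathrm{opt}(H_1).$$

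*Game $B$* is played on $H_2^*$ with a new leaf attached to each of the $6\mu_2$ subdivision vertices. Agent 1 owns the items of $H_2^*$, agent 3 owns the new items, and agent 2 owns nothing.

Every coalition containing agent 3 has cost $6\mu_2$. Indeed, each new item requires its own solution vertex. Conversely, the leaves form a solution if agent 1 is absent. The subdivision vertices form one if agent 1 is present, as $H_2$ has no isolated vertex. Thus
$$\sigma(B)=\mathrm{opt}(H_2^*)=\mathrm{opt}(H_2)+\rho\mu_2.$$

The sum of $A$ and two copies of $B$ has
$$\sigma=2\big(\mathrm{opt}(H_2)-\mathrm{opt}(H_1)-q\big)+r,\qquad r=f+2\rho(\mu_2-\mu_1)+2q.$$
The integer $r$ is known and polynomially bounded. Add $r$ triple pieces if $r\ge0$, and $-r$ pair pieces otherwise. In the resulting game, $\sigma$ is twice the left-hand side of (3).

The graph is planar with $\Delta\le3$, and every agent owns an item. For MinDS, the edges between different owners form a matching in every summand. So the game is tame by Lemma 1. By Lemma 2, its core is non-empty exactly when (3) holds. ∎

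## 5 Partitioned Vertex Cover Game

In this section and the next, $d,b\in\{1,2,\dots\}\cup\{\infty\}$ are fixed. We first record upper bounds common to both games.

**Lemma 5.** *For both games, CV and CE are in P if $\Delta\le1$. They are in coNP on every class of instances whose coalition costs are computable in polynomial time, in particular if $\Delta\le2$.*

*Proof.* If $\Delta\le1$, then $c(S)$ counts the components in which $S$ owns an item. Charging each component that contains an item to one of its owners is core-stable. Since $c$ is submodular, CV is solved by checking $\alpha(N)=c(N)$ and minimizing $c(S)-\alpha(S)$ in polynomial time [10].

The second statement is clear for CV. For CE, Helly's theorem shows that an empty core is certified by at most $\hat n+1$ of its defining inequalities, as in [14]. Their infeasibility is checked by linear programming. ∎

**Theorem 3.** *Consider vertex cover games with $\Delta\le d$ and $c_{\max}\le b$.*

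1. *If $d=1$, $b=1$, or $d=b=2$, then CV and CE are in P.*
2. *If $d=2$ and $b\ge3$, then CV and CE are coNP-complete.*
3. *If $d\ge3$ and $b\ge2$, then CV is DP-complete and CE is $\Theta_2^P$-complete.*

*All hardness results hold on planar graphs.*

*Proof.* **Statement 1.** The case $d=1$ is Lemma 5. For $b=1$, both problems are polynomial by [7].

Let $d=b=2$, and let $\mathcal L$ be the line graph of $G$. The cost of an edge set $Y$ is the least number of stars into which $Y$ can be partitioned. These stars have at most two edges. Hence $\mathrm{cost}(Y)=|Y|-\nu(\mathcal L[Y])$, where $\nu$ is the matching number.

The substitution $\alpha_i\mapsto|X_i|-\alpha_i$ therefore turns the core constraints into those of the partitioned matching game on $\mathcal L$, in which $S$ has value $\nu(\mathcal L[X_S])$. Non-negativity of $\alpha$ follows from the other constraints by monotonicity. When each agent owns at most two vertices, core verification and core existence for matching games are polynomial [1, Corollary 1; 15].

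**Statement 2.** Membership is Lemma 5. Proposition 1 reduces non-3-colorability to both CV and CE. Applying Theorem 1(b) to its output yields $c_{\max}\le3$ on a disjoint union of triangles and two-edge paths.

**Statement 3.** Membership is known [6].

*Core Verification.* Given $(G,k)$, compute $(H,s)$ by Lemma 3 and let one agent own all of $H$. This game is tame. The allocation $(k+s)$ is core-stable if and only if $\tau(G)=k$. Apply Theorem 1(a).

*Core Existence.* Apply Theorem 1(a) to the instances of Theorem 2.

In both cases the result has $c_{\max}\le2$, and its graph is planar with $\Delta\le3$. ∎

**Remark 1.** The line graph argument also applies to the instances of statement 2. So the coNP-hardness of CV and CE for partitioned matching games with $c_{\max}\le3$ [1] already holds on disjoint unions of edges and triangles.

## 6 Partitioned Dominating Set Game

**Theorem 4.** *Consider dominating set games with $\Delta\le d$ and $c_{\max}\le b$.*

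1. *If $d=1$ or $(d,b)=(2,1)$, then CV and CE are in P.*
2. *If $d\ge3$ and $b=1$, then CV and CE are NP-complete.*
3. *If $d=2$ and $b\ge2$, then CV and CE are coNP-complete.*
4. *If $d\ge3$ and $b\ge2$, then CV is DP-complete and CE is $\Theta_2^P$-complete.*

*All hardness results hold on planar graphs.*

*Proof.* **Statements 1 and 2.** The case $d=1$ is Lemma 5. For $b=1$, identify agents with vertices; an agent who owns nothing must pay zero and can be ignored. We use the following characterization, cf. [19]:

> An allocation $\alpha$ is core-stable if and only if every closed neighborhood pays at most 1 and $\gamma(G)\le\alpha(V)$.

These conditions are necessary because a closed neighborhood has cost 1. They are sufficient because every coalition $S$ is covered by $c(S)$ closed neighborhoods, so $\alpha(S)\le c(S)$.

Hence CV is in NP. So is CE, since the largest $\alpha(V)$ under the neighborhood constraints is found by linear programming. For $d=2$ we can compute $\gamma(G)$ in polynomial time, so both problems are in P.

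If $G$ is 3-regular, then $\gamma(G)\ge|V|/4$, and summing the neighborhood constraints gives $\alpha(V)\le|V|/4$. Thus the following are equivalent:

- the core is non-empty;
- the allocation $(\frac14,\dots,\frac14)$ is core-stable;
- $\gamma(G)=|V|/4$.

The last condition says that $G$ has a *perfect code*, a set whose closed neighborhoods partition $V$. Deciding this is NP-complete for 3-regular planar graphs [13].

**Statement 3.** Membership is Lemma 5. For hardness, apply Theorem 1(c) to the tame games of Proposition 1. This gives $c_{\max}\le 2$, and all components are edges, triangles, or 10-cycles.

**Statement 4.** Repeat the proof of Theorem 3(3) with $\mathrm{opt}=\gamma$ and Theorem 1(c). ∎

**Remark 2.** Proposition 1, Theorem 1(a) and (c), and Lemma 5 show that CV and CE are coNP-complete when $c_{\max}\le2$ and every component has at most four vertices (MinVC) or ten vertices (MinDS). Unless P = NP, bounding treewidth, degree, and agent size together therefore does not give tractability.

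## 7 Finding a Core-Stable Allocation

Core Stability Search (CS) asks for a core-stable allocation of a given game, or for the answer that none exists. A function $f$ *reduces to* CS if there are polynomial-time functions $g,h$ such that $f(x)=h(x,y)$ for every correct answer $y$ for the game $g(x)$.

Transcripts of the ellipsoid method serve in [6] as certificates for an empty core. We show that a *longest* transcript also yields a point of a non-empty core. This use of a maximum-size certificate follows the census technique [12] and the selection of maximal solutions in [5].

**Theorem 5.** *The following holds for both games.*

1. *CS can be solved in polynomial time with logarithmically many NP queries, followed by one request for a witness of a yes-instance of an NP problem.*
2. *CS has a randomized polynomial-time algorithm with one round of parallel NP queries. It returns a correct answer with probability at least $1/2$ and otherwise reports failure.*
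3. *A function reduces to CS if and only if it lies in $\mathrm{FP}^{\mathrm{NP}}_{\parallel}$. This remains true if CS is restricted to games with a non-empty core and $c_{\max}\le2$ on planar graphs with $\Delta\le3$.*

*Proof.* For $k\in\{0,\dots,|V|\}$ let
$$P_k=\{\alpha\ge0:\ \alpha(N)=k,\ \alpha(S)\le c(S)\text{ for all }S\subseteq N\}.$$
The core is $P_{c(N)}$. A *cut* is one of the following inequalities:

- $\alpha_i\ge0$, $\alpha(N)\le k$, or $\alpha(N)\ge k$;
- $\alpha(S)\le|U|$, given together with a vertex cover, respectively a dominating set, $U$ of $G[X_S]$.

Cuts have polynomial size, can be checked in polynomial time, and together describe $P_k$.

Let $\mathcal A$ be the algorithm of Fact 1 for $P_k$. We may assume that it never repeats a query and only returns a point that it has queried. A *$(k,t)$-run* is a sequence of $t$ cuts such that, for every $j\le t$, the algorithm makes a $j$-th query after receiving the first $j-1$ cuts, and this query violates the $j$-th cut.

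Since the query points are distinct, every run is the beginning of an execution of $\mathcal A$ with a correct separation oracle that answers by cuts. So $t$ is polynomially bounded, and runs can be checked in polynomial time. Prefixes of runs are runs, including the empty prefix.

For a run $R$, let $y(R)$ be the next query of $\mathcal A$ after $R$. If $\mathcal A$ halts instead, let $y(R)$ be the answer "empty".

**Claim 5.1.** *If $k=c(N)$ and $R$ is a $(k,t)$-run with $t$ maximum, then $y(R)$ is a correct answer to CS.*

*Proof of the claim.* If $y(R)$ is a point outside the core, then it violates a cut. That cut extends $R$, contradicting maximality.

If $\mathcal A$ halts, then it cannot return a point, because every point it has queried lies outside the core. So it reports that the core is empty, and this is correct by Fact 1. ⋄

**Statement 1.** Find $k=c(N)$ and then the maximum $t$ by two binary searches. Request a $(k,t)$-run $R$ and return $y(R)$.

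**Statement 2.** For all $k$ and $t$ in the polynomial ranges above, ask in parallel whether $c(N)\le k$ and whether a $(k,t)$-run exists. The answers identify the pair $(k,t)$ of Claim 5.1.

A witness for a yes-instance of an NP problem can be found with probability at least $1/2$ using one round of NP queries [2, 18]. Run this procedure for every pair $(k,t)$ in the same round. Return $y(R)$ if it produced a run $R$ for the correct pair, and report failure otherwise.

**Statement 3.** $(\Rightarrow)$ Let $f$ reduce to CS via $g,h$. For the game $g(x)$, ask the queries that identify $(k,t)$. In the same round, for all $k,t$, all positions $j$, and both bits $a$, ask whether some $(k,t)$-run $R$ makes the $j$-th bit of $h(x,y(R))$ exist and equal $a$. These are polynomially many NP queries. For the correct pair, every run satisfies $h(x,y(R))=f(x)$. So the answers determine $f(x)$.

$(\Leftarrow)$ Let $f\in\mathrm{FP}^{\mathrm{NP}}_{\parallel}$. We may write its queries on input $x$ as "$\tau(G_j)\le k_j$?" for $j\in[r]$. Compute $(H_j,s_j)$ from $G_j$ by Lemma 3. On the disjoint union of these graphs, let agent $j$ own all of $H_j$.

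This game is tame and additive, so its core is the single point $(\tau(G_j)+s_j)_{j\in[r]}$. Apply Theorem 1(a) or (c). The new game meets the stated restrictions. From any of its core-stable allocations, $\pi$ recovers all values $\tau(G_j)$, and hence $f(x)$. ∎

**Corollary 1.** *For either game, if CS can be solved in polynomial time with logarithmically many NP queries, even under the restrictions of Theorem 5(3), then $\mathrm{FP}^{\mathrm{NP}}_{\parallel}=\mathrm{FP}^{\mathrm{NP}[\log]}$ and NP = RP. If every function in $\mathrm{FP}^{\mathrm{NP}}$ reduces to CS, then $\mathrm P^{\mathrm{NP}}=\Theta_2^P$.*

*Proof.* Everything except NP = RP is immediate from Theorem 5(3). That NP = RP follows from $\mathrm{FP}^{\mathrm{NP}}_{\parallel}=\mathrm{FP}^{\mathrm{NP}[\log]}$ is known [16], for the following reason. Parallel queries compute the satisfying assignment of a uniquely satisfiable formula. With logarithmically many queries, one can try all answer sequences and find this assignment in polynomial time. This gives NP = RP by [18]. ∎

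## 8 Conclusion

For vertex cover and dominating set games, the full difficulty of core verification and core existence appears as soon as agents may own two items and vertices may have degree three.

Two questions remain. First, we do not know whether the algorithm of Theorem 5(2) can be made deterministic. Second, Theorem 1 uses only inequality (1), tameness, additivity over components, and the existence of junctions. It would be interesting to know which other covering games admit a similar classification.

## A Additional Material for Section 2

The constructions below are standard and are included for completeness.

### A.1 Proof of Lemma 3

The crossover construction of Garey, Johnson, and Stockmeyer [9] turns any graph into a planar graph. The construction of Garey and Johnson [8] turns a planar graph into a planar graph of maximum degree at most three. Each runs in polynomial time and increases $\tau$ by an amount that is computed along with the graph. Apply both, delete isolated vertices, and add one disjoint edge. This proves the lemma for $\tau$. Call the resulting graph $H$, and let $\mu=|E(H)|$.

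For $\gamma$, replace every edge $e=uv$ of $H$ by a 4-cycle $a_e\,x_e\,b_e\,y_e$ and the edges $ua_e$ and $vb_e$. The new graph $H'$ is planar, has maximum degree three, and has no isolated vertex. We show $\gamma(H')=\tau(H)+\mu$.

Let $C$ be a vertex cover of $H$. For every edge $e=uv$, add $b_e$ to $C$ if $u\in C$, and add $a_e$ otherwise. Then the 4-cycle of $e$ and both ends of $e$ are dominated. Since $H$ has no isolated vertex, we obtain a dominating set of $H'$ of size $|C|+\mu$.

Conversely, a dominating set $D$ of $H'$ contains a vertex of every 4-cycle, in order to dominate $x_e$. It contains at least two vertices of that cycle if it contains neither end of $e$. So $D\cap V(H)$, together with one end of each edge that it leaves uncovered, is a vertex cover of size at most $|D|-\mu$. ∎

### A.2 Proof of Lemma 4

It suffices to show that subdividing one edge $uv$ twice raises $\tau$ by one, and that subdividing it three times raises $\gamma$ by one.

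*Vertex cover, with the path $u\,p_1p_2\,v$.* An old cover contains an end of the edge, say $u$. Adding $p_2$ gives a new cover.

Conversely, a new cover contains $p_1$ or $p_2$. If it contains both, replace them by $u$. If it contains only one, then it also contains $u$ or $v$, and we delete the subdivision vertex.

*Dominating set, with the path $u\,p_1p_2p_3\,v$.* Given an old dominating set $D$, add $p_3$ if $u\in D$. Otherwise add $p_1$ if $v\in D$, and $p_2$ if neither end is in $D$.

Conversely, a new dominating set contains at least one $p_j$.

- If it contains two or more, replace them by $u$.
- If it contains only $p_2$, delete $p_2$.
- If it contains only $p_1$, then it contains $v$ in order to dominate $p_3$. Since $v$ dominates $u$ in the old graph, we can delete $p_1$. The case of $p_3$ is symmetric. ∎
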